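# Testing whether data with ordinal labels can be ranked: optimal sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** In $K$-partite ranking, an optimal scoring rule exists only when the class distributions have a monotone likelihood ratio with respect to some unknown ordering of the inputs. This paper determines how many observations are needed to check this condition. For an arbitrary distribution on $N$ input values, the sample complexity at accuracy $\varepsilon$ is of order $N/(\varepsilon^2\log N)$. This holds for all $3\le K\le N^{1-\gamma}$, where $\gamma>0$ is fixed, and down to polynomially small $\varepsilon$. The constants do not depend on $K$, and the exponent $1$ in the range of $K$ is optimal. When the test accepts, it also estimates the law of the posterior probabilities, and hence the optimal pairwise AUCs. The proof rests on dimension-free properties of sets that are totally ordered by likelihood ratio.

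**Keywords** $K$-partite ranking · Monotone likelihood ratio · Total positivity · Minimax testing · Sample complexity

## 1 Introduction

Relevance ratings and disease grades are ordinal labels, and one usually wants a single score that orders the inputs in agreement with them. With two labels, the Neyman–Pearson lemma guarantees that a best score exists. With $K\ge3$ labels, different pairs of classes may call for incompatible orderings.

Clémençon et al. (2013) proved that an optimal scoring rule, or equivalently a dominating ROC surface, exists exactly under a *likelihood ratio monotonicity* condition. A related condition appears in Waegeman and De Baets (2011). The consistency theory of Clémençon et al. assumes this condition, and their Sect. 2.4 points to the statistical difficulty of checking it.

When the ordering of the inputs is given, tests of likelihood ratio order are classical (Dykstra et al. 1995; Dardanoni and Forcina 1998; Beare and Moon 2015). Several other shape constraints on an ordered domain can be tested with a sample proportional to the square root of the domain size (Acharya et al. 2015). In ranking, the ordering is unknown. The hypothesis is then that the $N\times K$ table of probabilities is totally positive of order two *after some permutation of its rows* (see Dümbgen and Mösching 2023 for the link with total positivity). Estimating the whole table costs about $NK/\varepsilon^2$ observations. We know of no earlier minimax analysis of this testing problem.

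We show that the cost is of order $N/(\varepsilon^2\log N)$, whether there are three labels or $N^{0.99}$. At fixed accuracy, the existence of an optimal ranking can therefore be decided while most inputs are still unobserved.

Rates of the form $N/\log N$ are known for estimating functionals of one or two distributions (Valiant and Valiant 2011; Wu and Yang 2016; Jiao et al. 2018; Han et al. 2018; Hao and Orlitsky 2019). From that work, and from Lepski et al. (1999), we borrow three ideas: unbiased estimation of smooth approximations, fitting a distribution to estimated statistics, and lower bounds by indistinguishable mixtures. Raghunathan et al. (2017) obtained a guarantee independent of the number of populations for one functional, the number of new species. Our problem involves the entire law of a $K$-dimensional posterior vector. The main contribution is to show that monotonicity removes the dependence on $K$, in a way that can be certified from data that may violate it.

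Section 2 defines the problem and Sect. 3 states the results. Section 4 describes the test, and Sect. 5 concludes. The geometric lemmas are in Appendix A and the remaining proofs in Appendix B.

## 2 Rankable distributions

### 2.1 Probabilistic setup and notations

The pair $(X,Y)$ has an arbitrary law $P$ on $\{1,\dots,N\}\times\{1,\dots,K\}$. The input may be categorical, or it may be the cell of a feature vector in a fixed partition, as with piecewise constant scoring rules. We set $p_k=\mathbb P\{Y=k\}$ and $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$. We write $\eta(x)$ for the *vector* of posterior probabilities and $\nu_P$ for the law of $\eta(X)$. The variable $X'$ is an independent copy of $X$.

The norm $\|\cdot\|$ is the $\ell_1$ norm, and $a(I)=\sum_{k\in I}a_k$. For two laws on the simplex, the Wasserstein distance is
$$W(\nu,\nu')=\sup\Big\{\int g\,d(\nu-\nu'):\ g\text{ is 1-Lipschitz for }\|\cdot\|\Big\}.$$
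One may restrict the supremum to $|g|\le2$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.2 Existence of optimal scoring rules

For probability vectors $a,b$, put
$$D(a,b)=\sum_{k<l}(a_lb_k-a_kb_l)_+ .$$
We write $a\preceq b$ when $D(a,b)=0$. This is the likelihood ratio order. A *chain* is a set of pairwise comparable vectors.

**Definition 1** (Rankability) The law $P$ is *rankable* if $\nu_P$ is supported by a chain.

When all entries of $P$ are positive, this is Assumption 1 of Clémençon et al. (2013).

For a scoring rule $s$ and $k<l$, let $\mathrm{AUC}_{kl}(s)$ be the probability that an input of class $k$ scores below an independent input of class $l$, with ties counting one half. Let $\mathrm{AUC}^*_{kl}$ be its maximum over $s$.

**Definition 2** (Departures from rankability) The *ranking defect* and the *distance to rankability* are
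$$\Delta(P)=\min_s\sum_{k<l}p_kp_l\big(\mathrm{AUC}^*_{kl}-\mathrm{AUC}_{kl}(s)\big),\qquad 
\rho(P)=\inf_{\Gamma\text{ chain}}\mathbb E\inf_{q\in\Gamma}\|\eta(X)-q\| .$$

The defect is the performance lost by using one score for all bipartite subproblems. The quantity $\rho(P)$ is at least the $\ell_1$ distance from $P$ to the set of rankable laws.

**Proposition 1** *We have*
$$\tfrac12\,\mathbb E\min\{D(\eta(X),\eta(X')),D(\eta(X'),\eta(X))\}\le\Delta(P)\le\rho(P).$$
*In particular, each of $\Delta(P)$ and $\rho(P)$ vanishes exactly when $P$ is rankable.*

**Definition 3** (Sample complexity) Let $n_\Delta(N,K,\varepsilon)$ be the smallest number of i.i.d. observations for which some randomized test accepts each rankable $P$ and rejects each $P$ with $\Delta(P)\ge\varepsilon$, in both cases with probability at least $2/3$. Define $n_\rho$ in the same way with $\rho$ in place of $\Delta$.

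By Proposition 1, $n_\Delta\le n_\rho$. We bound $n_\rho$ from above and $n_\Delta$ from below.

## 3 Sample complexity of testing rankability

### 3.1 Main results

**Theorem 1** (Upper bound) *Let $N,K\ge2$ and $0<\varepsilon<1/2$. There is a procedure that uses at most*
$$\frac{CN}{\varepsilon^2\log(2+N/K)}+K\Big(\frac{\log(NK)}{\varepsilon}\Big)^{C}$$
*observations and either rejects or returns a law $\widehat\nu$ supported by a chain. For every $P$, with probability at least $2/3$, both of the following hold:*

1. *If $P$ is rankable, the procedure does not reject.*
2. *If it does not reject, then $W(\widehat\nu,\nu_P)<\varepsilon$, and therefore $\rho(P)<\varepsilon$.*

**Theorem 2** (Lower bound) *For $N\ge C$, $K\ge3$ and $0<\varepsilon\le c$,*
$$n_\Delta(N,K,\varepsilon)\ge\frac c{\varepsilon^2}\Big(\frac N{\log N}+\sqrt{NK}\Big).$$

**Corollary 1** (Optimal sample complexity) *Fix $\gamma\in(0,1)$. For all sufficiently large $N$, all $3\le K\le N^{1-\gamma}$ and all $N^{-c\gamma}\le\varepsilon\le c$,*
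$$\frac{cN}{\varepsilon^2\log N}\le n_\Delta(N,K,\varepsilon)\le n_\rho(N,K,\varepsilon)\le\frac{CN}{\gamma\,\varepsilon^2\log N}.$$

Indeed, in this range the second term in Theorem 1 is at most $N^{1-\gamma/2}(2\log N)^C$.

### 3.2 Discussion

*Range of $K$.* By Theorem 2, the rate of Corollary 1 is unattainable once $K\gg N/\log^2N$. The exponent in the range of $K$ is therefore optimal.

*Continuous inputs.* Any finite problem can be embedded in $\mathbb R^d$ by using uniform distributions on disjoint cubes. Theorem 2 thus shows that no sample size suffices for all densities on $\mathbb R^d$.

*Testing is cheaper than learning.* Learning a rule with expected AUC deficit $\varepsilon$ requires order $N/\varepsilon^2$ observations, by the following standard argument. Take $K=2$, $X$ uniform, and $\eta_2(x)=1/2\pm t$ with independent signs and $t\le 1/4$. Exchanging two opposite signs changes the law of $n$ observations by $O(nt^2/N)$ in Kullback–Leibler divergence. For $n\le cN/t^2$, each such pair is misordered with probability at least $1/4$, so the expected deficit is at least $ct$.

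*Estimating optimal performance.* The Bayes risk of any loss with values in $[0,1]$ is the integral of a 1-Lipschitz function against $\nu_P$. Hence $\widehat\nu$ estimates all these risks within $\varepsilon$. Moreover,
$$p_kp_l\,\mathrm{AUC}^*_{kl}=\tfrac12\iint\max(a_kb_l,a_lb_k)\,d\nu_P(a)\,d\nu_P(b).\tag{1}$$
Any signed sum over $k<l$ of the functions $\frac12\max(a_kb_l,a_lb_k)$ is $\frac12$-Lipschitz in each argument. Substituting $\widehat\nu$ in (1) therefore estimates all these quantities with *total* absolute error at most $\varepsilon$.

## 4 An optimal testing procedure

### 4.1 Parameters and tables

In this section we assume
$$\varepsilon\le1/10,\qquad G:=N/K\ge(\varepsilon^{-1}\log N)^{C_0},\tag{2}$$
where $C_0$ is a large universal constant. Appendix B.5 removes this restriction. Set
$$\ell=\frac{\log G}{C_0},\quad n=\frac N{\varepsilon^2\ell},\quad \tau=\Big(\frac\varepsilon{\log N}\Big)^3,\quad\alpha=G^{-1/4},\quad \bar m=\frac{16n\log^2N}N,\quad\bar R=\sqrt{\ell\bar m}+\frac1\varepsilon .$$

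A *table* is a nonnegative matrix $\lambda=(\lambda_{xk})$, whose zero rows are ignored. Its rows are $\lambda_x$, its row sums are $m_x$, its column sums are $\lambda_{\cdot k}$, and its posteriors are $\eta_x=\lambda_x/m_x$. Let $\nu_\lambda$ be the probability measure proportional to $\sum_xm_x\delta_{\eta_x}$. The table is rankable if its posteriors form a chain.

For a probability vector $a$ and a label $j$, define the mid-distribution function and its log-odds:
$$F_j(a)=\sum_{k<j}a_k+\frac{a_j}2,\qquad\theta_j(a)=\log\frac{1-F_j(a)}{F_j(a)} .$$

The test exploits two facts proved in Appendix A. First, a chain is a 2-Lipschitz function of any one of the coordinates $\theta_j$, on the part where that coordinate is finite. Second, the labels can be grouped into bins, with little loss, so that each element of the chain is concentrated on few bins.

### 4.2 Measuring a Poisson mean more finely

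Let $\varphi(t)$ be proportional to $(\sin(t/12)/(t/12))^{12}$ and have integral one. Its Fourier transform is supported in $[-1,1]$, and
$$|\varphi(t+iy)|\le Ce^{|y|}(1+|t|)^{-12}.\tag{3}$$
By Poisson summation, $\sum_{z\in\mathbb Z}\varphi(t-z)=1$ and $\sum_{z\in2\mathbb Z}\varphi(t-z)=1/2$ for all real $t$. For $t\ge0$ and integers $u\ge1$, put
$$\kappa_u(t)=\sum_{z\in\mathbb Z:\ 1+|z|=u}\varphi(\sqrt{\ell t}-z).$$

**Lemma 1** *For each $t\ge0$, the sequence $(\kappa_u(t))_{u\ge1}$ is a probability distribution, and*
$$\sum_u\kappa_u(t)\,|u-\sqrt{\ell t}|^9\le C.$$
*There are functions $\widehat\kappa_u$ such that, for every $t\ge 0$ and $Z\sim\mathrm{Poisson}(t)$,*
$$\mathbb E\widehat\kappa_u(Z)=\kappa_u(t),\qquad\mathbb E\widehat\kappa_u(Z)^2\le Ce^{2\ell}.$$

A draw from $(\kappa_u(t))_u$ would measure $\sqrt t$ as accurately as a sample $\ell$ times larger. We cannot make that draw, but we can estimate its probabilities without bias and sum them over the inputs.

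### 4.3 The test

Suppose that we are given positive weights $w_k$ on the labels. For an interval $I$ of labels, set $\pi^I_k=w_k/w(I)$ and
$$\chi_I(a)=\sum_{k\in I}\frac{(a_k-\pi^I_ka(I))^2}{\pi^I_k}=\sum_{k\in I}\frac{a_k^2}{\pi^I_k}-a(I)^2 .$$

A *cell* is a triple $\omega=(j,u,v)$, where $j$ is a label and $u,v$ are integers in $[1,\bar R]$. The mass that row $x$ sends to this cell is
$$\Lambda_{x\omega}=\lambda_{xj}\;\kappa_u\big(m_xF_j(\eta_x)\big)\;\kappa_v\big(m_x(1-F_j(\eta_x))\big).$$
For all cells $\omega$ and all intervals $I,J$, we use the statistics
$$S_\omega(\lambda)=\sum_x\Lambda_{x\omega},\qquad S_{\omega,I,J}(\lambda)=\sum_x\Lambda_{x\omega}\lambda_x(I)\lambda_x(J),\qquad T_I(\lambda)=\sum_x\chi_I(\lambda_x).\tag{4}$$

To estimate them, take four independent arrays $Z^1,\dots,Z^4$ of independent $\mathrm{Poisson}(\lambda_{xk})$ counts. In the second array, cut row $x$ at label $j$, sending each observation with label $j$ left or right by a fair coin. The resulting totals $Z^-_{xj},Z^+_{xj}$ are independent Poisson variables with means $m_xF_j(\eta_x)$ and $m_x(1-F_j(\eta_x))$. The summands in (4) then have the respective unbiased estimators
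$$\widehat\Lambda_{x\omega}=Z^1_{xj}\widehat\kappa_u(Z^-_{xj})\widehat\kappa_v(Z^+_{xj}),\qquad
\widehat\Lambda_{x\omega}Z^3_x(I)Z^4_x(J),\qquad
\sum_{k\in I}\frac{Z^3_{xk}Z^4_{xk}}{\pi^I_k}-Z^3_x(I)Z^4_x(I).$$
Clip the first two at $\pm\sqrt G$ and the third at $\pm\sqrt G K_I$, where $K_I=Kw(I)/\varepsilon$. Summing over $x$ defines $\widehat S_\omega$, $\widehat S_{\omega,I,J}$ and $\widehat T_I$.

**Definition 4** (Compatible table) A table $\mu$ is *compatible* with the data if:

- it has at most $2N$ rows, each with sum at most $\bar m$;
- $e^{-\tau}\le\mu_{\cdot k}/(nw_k)\le e^\tau$ for every $k$;
- $|\widehat S-S(\mu)|\le\alpha nw_j$ for every statistic $S=S_\omega$ or $S_{\omega,I,J}$ with $\omega=(j,u,v)$;
- $|\widehat T_I-T_I(\mu)|\le\alpha\,(T_I(\mu)+nw(I))$ for every $I$.

The splitting of frequent inputs in Step 2 below is due to Diakonikolas and Kane (2016).

> **Test of rankability**
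>
> **Input.** Independent observations from $P$, and an accuracy $\varepsilon$.
>
> 1. **Remove rare labels.** Draw $\mathrm{Poisson}(n)$ observations and let $nw_k$ be the count of label $k$. From now on, discard the labels with $w_k<\varepsilon/K$.
> 2. **Split frequent inputs.** Draw $\lceil N/\log N\rceil$ observations. Replace an input seen $i$ times by $i+1$ copies, and assign its later occurrences to uniformly random copies.
> 3. **Estimate.** Draw four samples of size $\mathrm{Poisson}(n)$ and compute the estimates above.
>
> **Output.** If there is a compatible rankable table $\mu$, return $\widehat\nu=\nu_\mu$. Otherwise reject.

Vectors indexed by the retained labels are extended by zeros when needed, and $K$ always denotes the original number of labels. The *true table* is the table of expected counts in one sample of Step 3. It is rankable whenever $P$ is, since deleting columns and splitting rows preserve comparability.

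**Proposition 2** *For every $P$, with probability at least $0.9$, the true table $\lambda$ is compatible, $W(\nu_\lambda,\nu_P)\le C\varepsilon$, and the retained weights satisfy $|\sum_kw_k-1|\le3\varepsilon$.*

The next result is deterministic and is the core of the analysis. Only one of its two tables has to be rankable.

**Proposition 3** *Suppose that $w_k\ge\varepsilon/K$ for all $k$ and $|\sum_kw_k-1|\le3\varepsilon$. If $\lambda$ and $\mu$ are compatible with the same data and $\mu$ is rankable, then $W(\nu_\lambda,\nu_\mu)\le C\varepsilon$.*

## 5 Conclusion

The condition under which $K$-partite ranking has an optimal solution can be tested with order $N/(\varepsilon^2\log N)$ observations, and no fewer, for any number of labels between $3$ and $N^{1-\gamma}$. No margin condition, common support or balance between classes is needed.

Two questions remain open. The result concerns sample size only, and we do not know how to find a compatible rankable table in polynomial time. Also, our bounds need not match when $K\ge N^{1-o(1)}$ or when $\varepsilon$ is below the range of Corollary 1.

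## Appendix A: Properties of likelihood ratio chains

**Lemma 2** *Let $a,b$ be comparable probability vectors.*

1. *If $F_j(a),F_j(b)\in(0,1)$, then $\|a-b\|\le2|\theta_j(a)-\theta_j(b)|$.*
2. *For every $k$, $\ b_k\min\{\sum_{l\le k}a_l,\sum_{l\ge k}a_l\}\le a_k$.*
3. *Every probability vector $a$ satisfies $\sum_{j:a_j>0}a_j\min\{F_j(a),1-F_j(a)\}^{-1/2}\le2\sqrt2$.*

*Proof* (1) Suppose $a\preceq b$. Splitting label $j$ into two equal halves preserves this relation. Let $A,B$ be the distribution functions after the split, and let $i$ be the index of the first half. Thus $A_i=F_j(a)$ and $B_i=F_j(b)$.

For $t\ge i$, summing $a_lb_k\le a_kb_l$ over $k\le i<l\le t$ gives $A_tB_i\le A_iB_t$. Taking $t$ maximal shows $B_i\le A_i$. It follows that
$$A_t-B_t\le1-B_i/A_i\le\log(A_i/B_i)\qquad(t\ge i).$$
For $t\le i$, summing over $t<k\le i<l$ similarly gives $A_t-B_t\le\log\frac{1-B_i}{1-A_i}$. The two logarithms are nonnegative and add up to $\theta_j(b)-\theta_j(a)$. Finally, $a_k-b_k$ can change sign only from positive to negative, so $\|a-b\|=2\max_t(A_t-B_t)$.

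(2) Sum the inequalities $b_ka_l\le a_kb_l$ over $l\ge k$ if $a\preceq b$, and over $l\le k$ if $b\preceq a$.

(3) The function $\min(t,1-t)^{-1/2}$ is convex on $(0,1)$. The sum is a midpoint Riemann sum of this function, so it is at most the integral $2\sqrt2$. ∎

The next lemma is in the spirit of Birgé's (1987) histograms for monotone densities. Here one partition serves a whole chain, and the reference weights within each bin are the observable $w_k$.

Under the assumptions of Proposition 3, the total mass of a compatible table is $n(1+O(\varepsilon))$ and lies in $[n/2,2n]$. Its column sums are at least $e^{-\tau}n\varepsilon/K\ge1$.

**Lemma 3** *Let $\mu$ be as in Proposition 3, and let $\Gamma$ be its set of posteriors. There is a partition $\mathcal I$ of the labels into intervals such that every $q\in\Gamma$ has the following properties.*

1. *$\chi(q):=\sum_{I\in\mathcal I}\chi_I(q)\le C\tau^2$.*
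2. *There is a family $\mathcal B(q)\subset\mathcal I$ of at most $M:=C\log N/(\varepsilon\tau)$ intervals whose union has $q$-mass at least $1-2\varepsilon$.*

*Proof* Let $\bar q_k=\max_{q\in\Gamma}q_k>0$ and $h_k=\mu_{\cdot k}/\bar q_k$. Define
$$\mathrm{cost}(I)=\bar q(I)+\sum_{k:\ k,k+1\in I}|\log h_{k+1}-\log h_k| .$$
Among the partitions into singletons and intervals of cost at most $\tau$, let $\mathcal I$ have the fewest parts. The union of two adjacent parts then has cost greater than $\tau$.

(1) Put $t_k=q_k/\bar q_k\in[0,1]$. Let $k<i<l$, and choose $b\in\Gamma$ with $b_i=\bar q_i$. If $q\preceq b$, then $q_lb_i\le q_ib_l\le q_i\bar q_l$, so $t_i\ge t_l$. If $b\preceq q$, then similarly $t_i\ge t_k$. Thus $t$ is unimodal, and
$$\sum_{I\in\mathcal I}\operatorname{osc}_It\le2,$$
where $\operatorname{osc}_I$ is the maximum minus the minimum on $I$.

Singletons contribute nothing to $\chi(q)$. On any other part $I$, the function $\log h$ varies by at most $\tau$. By compatibility, $\pi^I_k$ is then within a factor $e^{3\tau}$ of $\bar q_k/\bar q(I)$. Using $\bar q(I)\le\tau$ and $\bar q(I)\max_It\le q(I)+\bar q(I)\operatorname{osc}_It$, we obtain
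$$\operatorname{osc}_I(q/\pi^I)\le\bar q(I)\big(\operatorname{osc}_It+C\tau\max_It\big)\le C\tau\big(\operatorname{osc}_It+q(I)\big).$$
Now $\chi_I(q)$ is the variance of $q/\pi^I$ under $\pi^I$, so it is at most the square of this oscillation. Summing over $I$ proves (1).

(2) Let $J$ be the interval of labels $k$ for which both $\sum_{l\le k}q_l$ and $\sum_{l\ge k}q_l$ are at least $\varepsilon$. Then $q(J)\ge1-2\varepsilon$. By Lemma 2(2), $q\le\bar q\le q/\varepsilon$ on $J$. In particular, $q>0$ on $J$ and $\bar q(J)\le1/\varepsilon$.

Each ratio $b/q$ with $b\in\Gamma$ is monotone on $J$. Hence $\bar q/q$ is the maximum of two monotone functions with values in $[1,1/\varepsilon]$. Its logarithm has total variation at most $2\log(1/\varepsilon)$ on $J$.

Likewise, $\mu_{\cdot k}/q_k=g_1(k)+g_2(k)$ on $J$, where $g_1,g_2$ are nonnegative and monotone and $1\le g_1+g_2\le2n/\varepsilon$. Interpolating linearly between labels, we have
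$$|d\log(g_1+g_2)|\le\frac{2|dg_1|}{1+g_1}+\frac{2|dg_2|}{1+g_2}.$$
So $\log(g_1+g_2)$ has total variation at most $4\log(1+2n/\varepsilon)\le C\log N$.

Together these bounds give $\mathrm{cost}(J)\le1/\varepsilon+C\log N$. Grouping the parts contained in $J$ into disjoint adjacent pairs shows that at most $2\,\mathrm{cost}(J)/\tau+3$ parts meet $J$. These parts form $\mathcal B(q)$. ∎

## Appendix B: Technical proofs

In B.3 and B.4 we write $U=e^\ell\varepsilon^{-1}\log N$. By (2), $\ell\ge1$ and $10\le U\le G^{2/C_0}$. Each of $\ell,\ 1/\tau,\ \bar m,\ \bar R,\ M,\ N/n$ is at most $U^C$. The constants $C$ in these two subsections do not depend on $C_0$. We may therefore choose $C_0$ so that the finitely many inequalities of the form
$$U^C\alpha\le1\tag{5}$$
used below all hold.

### B.1 Proof of Proposition 1

Put $H=\mathbb I\{s(X)<s(X')\}+\frac12\mathbb I\{s(X)=s(X')\}$. Then $p_kp_l\mathrm{AUC}_{kl}(s)=\mathbb E[\eta_k(X)\eta_l(X')H]$. Ordering the inputs by $\eta_l/\eta_k$ maximizes the contribution of every pair, which gives (1). Exchanging $X$ and $X'$ turns $H$ into $1-H$. Consequently
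$$\sum_{k<l}p_kp_l\big(\mathrm{AUC}^*_{kl}-\mathrm{AUC}_{kl}(s)\big)=\mathbb E\big[D(\eta(X),\eta(X'))H\big],$$
and the lower bound follows by symmetrization.

For the upper bound, let $q(x)$ take values in a chain and put $s(x)=\sum_kkq_k(x)$. Likelihood ratio order implies stochastic order, so $s(x)\le s(x')$ implies $q(x)\preceq q(x')$. The function $D$ is 1-Lipschitz in each argument. The last display is therefore at most
$$\mathbb E\big[(\|\eta(X)-q(X)\|+\|\eta(X')-q(X')\|)H\big]=\mathbb E\|\eta(X)-q(X)\|.$$
Take the infimum over $q$. ∎

### B.2 Proof of Lemma 1

The first assertion follows from Poisson summation, from (3), and from $|1+|z|-\sqrt{\ell t}|\le1+|z-\sqrt{\ell t}|$.

The function $\kappa_u$ is an even entire function of $\sqrt t$, so it is entire in $t$. By (3),
$$|\kappa_u(z)|\le C\exp(\sqrt\ell\,|\operatorname{Im}\sqrt z|)\qquad(z\in\mathbb C).\tag{6}$$
For an entire function $g$, define $\widehat g(y)=\sum_{i\le y}g^{(i)}(0)\binom yi$. Since $\mathbb E\binom Zi=t^i/i!$, we have $\mathbb E\widehat g(Z)=g(t)$.

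Let $\zeta$ be a standard complex Gaussian variable, with $\mathbb E|\zeta|^2=1$. For complex $a,b$,
$$\mathbb E\big[(1+a)^Z(1+b)^Z\big]=e^{t(a+b+ab)}=\mathbb E\,e^{a(t+\sqrt t\zeta)+b(t+\sqrt t\bar\zeta)} .$$
Comparing coefficients gives $\mathbb E|\widehat g(Z)|^2=\mathbb E|g(t+\sqrt t\zeta)|^2$ for polynomials $g$.

Apply this identity to the Taylor polynomials of $\kappa_u$. By (6) and Cauchy's estimates, they are all bounded by $Ce^{\sqrt{2\ell|z|}}$. Fatou's lemma and dominated convergence yield
$$\mathbb E\widehat\kappa_u(Z)^2\le\mathbb E|\kappa_u(t+\sqrt t\zeta)|^2.$$
The principal square root has nonnegative real part, so $|(t+\sqrt t\zeta)^{1/2}-\sqrt t|\le|\zeta|$. By (6), the right-hand side is at most
$$C\,\mathbb Ee^{2\sqrt\ell|\zeta|}\le Ce^{2\ell}\,\mathbb Ee^{|\zeta|^2/2}=2Ce^{2\ell}.\qquad∎$$

### B.3 Proof of Proposition 2

*Steps 1 and 2.* We have $\tau^2n\varepsilon/K\ge G/U^C\ge C\log N$. By Chernoff's bounds, with probability at least $0.95$ the following all hold:

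- every label with $p_k<\varepsilon/(2K)$ is discarded;
- every other label satisfies $e^{-\tau}\le w_k/p_k\le e^\tau$;
- every input whose expected count in Step 2 is at least $16\log N$ is seen at least half that expected number of times.

Condition on such an outcome. There are at most $2N$ copies, each of probability at most $16\log^2N/N$. Thus $\lambda$ meets the first two requirements of Definition 4.

The discarded labels have total probability at most $2\varepsilon$, which gives the bound on $\sum_kw_k$. Deleting a fraction $d$ of a posterior and renormalizing moves it by $2d$. Hence, for every 1-Lipschitz $g$ with $|g|\le2$,
$$\Big|\int g\,d\nu_P-\frac1n\sum_xm_xg(\eta_x)\Big|\le8\varepsilon.$$
After normalization, $W(\nu_\lambda,\nu_P)\le C\varepsilon$.

*Step 3.* We use the truncation argument of Catoni (2012). If $\psi$ clips at $\pm1$, then $e^{\psi(t)}\le1+t+t^2$ for all real $t$. For independent variables $\xi_x$, a level $L>0$ and $t>0$, Markov's inequality therefore gives
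$$\Big|\sum_xL\psi(\xi_x/L)-\sum_x\mathbb E\xi_x\Big|\le\frac1L\sum_x\mathbb E\xi_x^2+Lt\tag{7}$$
with probability at least $1-2e^{-t}$. There are at most $N^C$ statistics. With $t=C\log N$, inequality (7) holds for all of them with probability at least $0.95$.

Consider a statistic $S$ attached to a cell $(j,u,v)$. Independence and Lemma 1 give $\mathbb E\xi_x^2\le U^C\lambda_{xj}$. Since $nw_j\ge G/U^C$, taking $L=\sqrt G$ in (7) yields
$$|\widehat S-S(\lambda)|\le U^Cnw_j/\sqrt G\le\alpha nw_j .$$

Now consider $T_I$, and note that $1\le1/\pi^I_k\le K_I$. The variable $H_x=\sum_{k\in I}Z^3_{xk}Z^4_{xk}/\pi^I_k$ is at most $K_I\|Z^3_x\|\|Z^4_x\|$. Also, $\mathbb E[Z^3_{xk}\|Z^3_x\|]=\lambda_{xk}(1+m_x)$. Hence
$$\mathbb EH_x^2\le K_I(1+\bar m)^2\sum_{k\in I}\lambda_{xk}^2/\pi^I_k .$$
The second moment of $Z^3_x(I)Z^4_x(I)$ is at most $(1+\bar m)^2\lambda_x(I)^2$, so it obeys the same bound. Moreover,
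$$\sum_x\sum_{k\in I}\lambda_{xk}^2/\pi^I_k\le T_I(\lambda)+2\bar m\,nw(I).$$
Apply (7) with $L=\sqrt GK_I=Nw(I)/(\varepsilon\sqrt G)$. This gives
$$|\widehat T_I-T_I(\lambda)|\le U^C\big(T_I(\lambda)+nw(I)\big)/\sqrt G\le\alpha\big(T_I(\lambda)+nw(I)\big).\qquad∎$$

### B.4 Proof of Proposition 3

Take $\Gamma,\mathcal I,\chi,\mathcal B(q)$ and $M$ from Lemma 3. We attach a vector $q_\omega\in\Gamma$ to each cell. We then show that, in both tables, the rows sent to $\omega$ are close to $q_\omega$ on average.

*Step 1: variation within bins.* By Lemma 3(1), $\sum_{I\in\mathcal I}T_I(\mu)\le C\tau^2\bar mn$. Compatibility of both tables gives
$$(1-\alpha)T_I(\lambda)\le(1+\alpha)T_I(\mu)+2\alpha nw(I).$$
For either table, then, $\sum_xm_x^2\chi(\eta_x)\le C(\tau^2\bar m+\alpha)n$. By Cauchy–Schwarz,
$$\sum_xm_x\sqrt{M\chi(\eta_x)}\le C\sqrt{NM(\tau^2\bar m+\alpha)n}\le C\varepsilon n.\tag{8}$$
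The last inequality uses $M\tau^2\le C\varepsilon^2/\log^2N$, $N\bar m=16n\log^2N$, and (5).

*Step 2: a quadratic form for each cell.* Fix $j$ and let $\Gamma_j=\{q\in\Gamma:0<F_j(q)<1\}$. This finite set is nonempty because $\mu_{\cdot j}>0$. By Lemma 2(1), linear interpolation gives a map $f:\mathbb R\to\mathbb R^K$, constant near $\pm\infty$, with
$$f(\theta_j(q))=q\quad(q\in\Gamma_j),\qquad\|f'\|\le2\quad\text{a.e.}$$

For $\omega=(j,u,v)$, set
$$\theta_\omega=2\log(v/u),\qquad r_\omega=\min(u,v),\qquad R_\omega=\sqrt{u^2+v^2}.$$
Let $q_\omega\in\Gamma_j$ minimize $|\theta_j(q)-\theta_\omega|$. For $I\in\mathcal B(q_\omega)$, define
$$\beta_\omega(I)=\frac1{Mr_\omega}+\sum_{k\in I}\int_{\mathbb R}\frac{|f_k'(t)|\,dt}{(1+r_\omega|t-\theta_\omega|)^2},$$
and let
$$Q_\omega(a)=\sum_{I\in\mathcal B(q_\omega)}\frac{(a(I)-q_\omega(I))^2}{\beta_\omega(I)} .$$
The weights satisfy $\sum_I\beta_\omega(I)\le5/r_\omega$. So for every probability vector $a$, Cauchy–Schwarz gives
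$$\sum_{I\in\mathcal B(q_\omega)}|a(I)-q_\omega(I)|\le\sqrt{5Q_\omega(a)/r_\omega}.$$
Outside these bins, $q_\omega$ has mass at most $2\varepsilon$, and $a$ has mass at most $2\varepsilon$ plus the left-hand side above. Inside a bin, $\sum_{k\in I}|a_k-\pi^I_ka(I)|\le\sqrt{\chi_I(a)}$, and the same holds for $q_\omega$. Since $M\chi(q_\omega)\le C\varepsilon^2$, we conclude that
$$\|a-q_\omega\|\le2\sqrt{5Q_\omega(a)/r_\omega}+\sqrt{M\chi(a)}+C\varepsilon .\tag{9}$$

Next let $a\in\Gamma_j$ and put $d=|\theta_j(a)-\theta_\omega|$. Both $\theta_j(a)$ and $\theta_j(q_\omega)$ are within $d$ of $\theta_\omega$. Integrating $f'$ between them gives $|a(I)-q_\omega(I)|\le(1+r_\omega d)^2\beta_\omega(I)$. Hence
$$Q_\omega(a)\le5(1+r_\omega d)^4/r_\omega\qquad(a\in\Gamma_j).\tag{10}$$

*Step 3: the measurement error.* Consider a row $x$ of either table and a cell $\omega=(j,u,v)$ with $\Lambda_{x\omega}>0$. Put
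$$R_x=\sqrt{\ell m_x},\qquad A=R_x\sqrt{F_j(\eta_x)},\qquad B=R_x\sqrt{1-F_j(\eta_x)},$$
$$V=\min(A,B)>0,\qquad\xi=1+|u-A|+|v-B| .$$
Since $u,v\ge1$, we have
$$1/r_\omega\le\xi/V,\qquad R_x\le\xi R_\omega,\qquad\text{and}\quad R_\omega\le\xi R_x\ \text{ if }R_x\ge1.\tag{11}$$
Apply Lemma 1 to the sum over $(u,v)$, then Lemma 2(3) to the sum over $j$, then Cauchy–Schwarz to the sum over $x$. For either table this gives
$$\sum_{x,\omega}\Lambda_{x\omega}\frac{\xi^9}V\le C\sum_x\frac{m_x}{R_x}=C\sum_x\sqrt{\frac{m_x}\ell}\le C\sqrt{\frac{Nn}\ell}=C\varepsilon n.\tag{12}$$

We also claim that
$$r_\omega^3|\log(u/A)|^4\le C\xi^5/V.$$
If $A\ge u/2$, then $|\log(u/A)|\le2\xi/r_\omega$, and the claim follows from (11). If $A<u/2$, then $r_\omega\le u\le2\xi$ and $\log^4(u/A)\le Cu/A$, which again gives the claim. The same bound holds for $(v,B)$.

Now $\theta_j(\eta_x)=2\log(B/A)$. For the rows of $\mu$ we have $\eta_x\in\Gamma_j$, so (10) and (11) yield
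$$Q_\omega(\eta_x)\le C\xi^5/V .\tag{13}$$

*Step 4: transfer from $\mu$ to $\lambda$.* For either table, define
$$\Psi=\sum_{x,\omega}\Lambda_{x\omega}\Big(\frac{R_x}{R_\omega}\Big)^4Q_\omega(\eta_x).$$
By (11), (12) and (13), $\Psi(\mu)\le C\varepsilon n$. On the other hand,
$$\Big(\frac{R_x}{R_\omega}\Big)^4Q_\omega(\eta_x)=\frac{\ell^2}{R_\omega^4}\sum_{I\in\mathcal B(q_\omega)}\frac{(\lambda_x(I)-m_xq_\omega(I))^2}{\beta_\omega(I)},$$
and $m_x$ is the mass that $\lambda_x$ gives to the interval of all labels. So $\Psi$ is a linear combination of the statistics $S_{\omega,I,J}$, with the same coefficients for both tables.

For each $j$, the absolute values of these coefficients sum to at most $4\ell^2M^2\bar R^3\le U^C$. By compatibility and (5),
$$|\Psi(\lambda)-\Psi(\mu)|\le2U^C\alpha n\sum_jw_j\le\varepsilon n.$$
Therefore $\Psi\le C\varepsilon n$ for both tables.

*Step 5: conclusion.* If $R_x\ge1$, the arithmetic–geometric mean inequality and (11) give
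$$\sqrt{5Q_\omega(\eta_x)/r_\omega}\le(R_x/R_\omega)^4Q_\omega(\eta_x)+2\xi^5/V .$$
The rows with $R_x<1$ have total mass at most $2N/\ell=2\varepsilon^2n$. Combining (8), (9), (12) and the bound on $\Psi$, we obtain for both tables
$$\sum_{x,\omega}\Lambda_{x\omega}\|\eta_x-q_\omega\|\le C\varepsilon n .$$

If $\max(u,v)>\bar R$, then $\xi>1/\varepsilon$. By Lemma 1 and Markov's inequality, $(1-C\varepsilon)m_x\le\sum_\omega\Lambda_{x\omega}\le m_x$. For every 1-Lipschitz $g$ with $|g|\le2$, both tables thus satisfy
$$\Big|\sum_xm_xg(\eta_x)-\sum_\omega S_\omega\,g(q_\omega)\Big|\le C\varepsilon n .$$
Finally, $\sum_\omega|S_\omega(\lambda)-S_\omega(\mu)|\le4\bar R^2\alpha n\le\varepsilon n$, and both total masses are $n(1+O(\varepsilon))$. Hence $W(\nu_\lambda,\nu_\mu)\le C\varepsilon$. ∎

### B.5 Proof of Theorem 1

Assume (2) first. The test uses $O(n)$ observations in expectation. By Markov's inequality, a fixed supply of $Cn$ observations is enough with probability at least $0.9$. We reject if the supply runs out.

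Suppose that it does not run out and that the event of Proposition 2 holds. If $P$ is rankable, the true table is compatible and rankable, so the test does not reject. For any $P$, Propositions 2 and 3 show that an output $\widehat\nu$ satisfies $W(\widehat\nu,\nu_P)\le C\varepsilon$. The distance to the support of $\widehat\nu$ is 1-Lipschitz, so $\rho(P)\le W(\widehat\nu,\nu_P)$.

Suppose now that $\varepsilon\le1/10$ but the second inequality of (2) fails. Put $b=\log(NK)/\varepsilon\ge10$, and add inputs of probability zero until there are $N'=\lceil Kb^{C_1}\rceil$ of them. We have $\varepsilon^{-1}\log N'\le(2+C_1)b^2$. For a large constant $C_1$, it follows that $N'\ge N$ and that (2) holds for $N'$. The test then uses at most $CN'/\varepsilon^2\le Kb^C$ observations.

Replacing $\varepsilon$ by a small constant multiple of itself completes the proof. ∎

### B.6 Proof of Theorem 2

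*The term $N/(\varepsilon^2\log N)$.* It suffices to treat $K=3$, since splitting a label into consecutive equal parts leaves $D$ unchanged. Let $L=12\log N$, let $R\ge2$ be an integer, and define
$$\lambda(s)=L^{-1}(2R^2,\ R^2+s^2,\ 2s^2).$$
We build a random table. One row is fixed and equals
$$2NR^2L^{-1}(1,\ 1+1/R,\ 1).$$
The other $N-1$ rows are independent copies of $\lambda(R+Z)$. Here $\mathbb P\{Z=z\}=2\varphi(z)$, with $z$ ranging over the odd integers under the first prior and over the even integers under the second. The law $P$ is the normalized table.

Under the first prior, $P$ is rankable. Indeed, the ratios
$$\frac{\lambda_2(s)}{\lambda_1(s)}=\frac{R^2+s^2}{2R^2},\qquad\frac{\lambda_3(s)}{\lambda_2(s)}=\frac{2s^2}{R^2+s^2}$$
increase with $|s|$ and equal $1$ at $|s|=R$, so the random rows form a chain. The corresponding ratios of the fixed row are $1+1/R$ and $(1+1/R)^{-1}$. By parity, $|s|\ne R$, which leaves two cases:

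- If $|s|\ge R+1$, the two ratios are at least $1+1/R$ and $1$.
- If $|s|\le R-1$, they are at most $1$ and $(1+1/R)^{-1}$.

In both cases the row is comparable with the fixed row.

Under the second prior, for large $N$ and with probability at least $0.99$, at least $\varphi(0)N$ rows have $Z=0$ and the total mass is at most $CNR^2/L$. This follows from the law of large numbers and Markov's inequality. On this event, the posteriors $a=(1,1,1)/3$ and $b\propto(1,1+1/R,1)$ each have $\nu_P$-mass at least $c$. Both $D(a,b)$ and $D(b,a)$ are at least $1/(12R)$. Proposition 1 gives $\Delta(P)\ge c_1/R$ for a universal $c_1>0$. We take $R=\lfloor c_1/\varepsilon\rfloor$.

We now show that independent Poisson counts with these means cannot distinguish the two priors. Let $\Pi_s(y)$, $y\in\mathbb N^3$, be the product Poisson mass function with mean $\lambda(s)$. It is entire in $s$, and
$$\sum_y|\Pi_s(y)|=\exp\sum_{k=1}^3\big(|\lambda_k(s)|-\operatorname{Re}\lambda_k(s)\big)\le\exp\big(6(\operatorname{Im}s)^2/L\big).$$
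The two laws of the counts in one random row differ by $2\sum_{z\in\mathbb Z}(-1)^z\varphi(z)\Pi_{R+z}$.

Integrate $\pi\varphi(z)\Pi_{R+z}(y)/\sin(\pi z)$ around the strip $|\operatorname{Im}z|\le h$, with $h=L/6$. By (3), the contributions of vertical sides at half-integers tend to zero. On the horizontal sides, $|\sin\pi z|\ge\sinh\pi h$. The residue theorem gives
$$\sum_y\Big|\sum_z(-1)^z\varphi(z)\Pi_{R+z}(y)\Big|\le Ce^{h-\pi h+6h^2/L}\le Ce^{-L/6}=CN^{-2}.$$
The two laws of the whole array of counts are therefore within $C/N$ in total variation.

Given the table, the total count is Poisson with mean at least $6NR^2/L$. It exceeds $3NR^2/L$ with probability tending to one as $N\to\infty$, uniformly in $R$. Given also that total, the observations taken in random order are i.i.d. from $P$. A valid test using at most $3NR^2/L$ observations would thus have acceptance probabilities under the two priors that differ by at least $1/3-0.01-o(1)$. This is impossible for large $N$. Hence $n_\Delta\ge cN/(\varepsilon^2\log N)$.

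*The term $\sqrt{NK}/\varepsilon^2$.* For $K=3$ this term is dominated by the first one. For $K\ge4$, leaving at most three labels unused, we may assume that $4$ divides $K$. We adapt the construction of Paninski (2008).

The uniform law is rankable. As an alternative, take $X$ uniform and $\eta_k(x)=(1+t\sigma_{xk})/K$, where $t=16\varepsilon$. The signs $\sigma_{x,2i-1}$, for $i\le K/4$, are independent and uniform. The others are determined by $\sigma_{x,2i}=-\sigma_{x,2i-1}$ for $i\le K/4$ and by $\sigma_{x,K+1-k}=\sigma_{xk}$.

For vectors $a,b$ that are invariant under reversal of the labels, $D(a,b)=D(b,a)$. Also,
$$D(a,b)+D(b,a)=\tfrac12\sum_{k,l}|a_lb_k-a_kb_l|\ge\tfrac12\|a-b\|.$$
Writing $\bar\sigma_k=N^{-1}\sum_x\sigma_{xk}$, Proposition 1 gives
$$\Delta(P)\ge\frac18\mathbb E\|\eta(X)-\eta(X')\|=\frac t8\Big(1-\frac1K\sum_k\bar\sigma_k^2\Big).$$
Since $\mathbb E\bar\sigma_k^2=1/N$, this is at least $\varepsilon$ with probability at least $1-2/N$.

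Let $m=NK/4$ and let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. For a sample of size $n'$, the likelihood ratio of this mixture to the uniform law has second moment
$$\mathbb E\Big(1+\frac{t^2}m\sum_{i=1}^m\epsilon_i\Big)^{n'}\le\exp\Big(\frac{n'^2t^4}{2m}\Big).$$
If $n'\le c\sqrt{NK}/\varepsilon^2$, the total variation distance is below $0.1$, so no valid test exists. The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎
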